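\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\St}{\widetilde S}
\newcommand{\At}{\widetilde A}
\newcommand{\Rt}{\widetilde R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\bA}{\mathbf A}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}

\title{A short analysis of stochastic BDDC algorithms\\ on a fixed mesh}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tu and Zhang build BDDC preconditioners for elliptic equations with lognormal
coefficients from subdomain polynomial chaos surrogates. Their main theorem
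says that, on a fixed mesh and under a bound on the average operator, the
deterministic condition number estimate persists with probability tending to
one as the expansions are refined. We give a short, self-contained proof based
on pointwise convergence and continuity. It yields the original constants, for
every variance and for all vectors simultaneously, when the Schur complement
terms are products of surrogates. This is the form used in the original proof
and in the definition of those constants. Exactly truncated terms are covered
as well. For terms computed by a second Galerkin projection, as in the original
description of the algorithm, we prove the theorem only under a restriction on
the variance, which holds in all of Tu and Zhang's experiments. A $2\times2$
lognormal example shows that this projection can diverge when the variance is
large.
\end{abstract}

\section{Introduction}

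Sampling methods in uncertainty quantification solve one elliptic problem for
each realization of a random coefficient. Balancing domain decomposition by
constraints (BDDC), proposed in \cite{Do} and analyzed in \cite{MDT,LW}, is an
effective preconditioner for each of these problems, but its setup has to be
repeated for every sample.

Several methods move such costs to an offline stage by combining subdomain
Karhunen--Lo\`eve (KL) expansions with polynomial chaos (PC). Local PC
expansions were used in \cite{CJGX}. Surrogates of the Schur complement were
constructed in \cite{Con} and served as preconditioners in \cite{Reis}. Tu and
Zhang \cite{TZ} approximate the components of BDDC in this way and estimate the
condition number in \cite[Theorem 5.11]{TZ}. Their proof, the only one we know
of, passes through eight lemmas. It bounds moments of the errors in the local
matrices and their inverses, quoting the convergence theory of stochastic
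finite elements for the latter. It then converts these bounds into
probabilities and repeats the BDDC argument for the perturbed operators.

In this paper we prove the estimate from three short lemmas. The main point is
that the surrogates converge at \emph{every} parameter value. The limit in the
PC degree can therefore be taken one sample at a time, and it equals exact BDDC
for a nearby coefficient. Continuity takes care of the KL limit. We need no
moment bounds for the assembled operators and no result from the theory of
stochastic finite elements. We also need not assume that the online parameters
are standard normal, which least squares fits in general are not.

The scope of the result needs a comment. The terms $A_{KJ}A_{JJ}^{-1}A_{JK}$ in
the Schur complements are computed in \cite[Section 4.2.1]{TZ} by a second
Galerkin projection. In \cite[Section 5]{TZ} the outcome is identified with a
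product of three surrogates, and the constants of the theorem are defined
through the three factors. These two constructions differ. For the product we
prove the full theorem with no additional hypothesis (Theorem \ref{thm:main}).
For the second projection we prove it under the restriction
\eqref{eq:small}, which holds for instance if the variance of the logarithm of
the coefficient is at most $2.2$. We do not prove it for that construction at
larger variance outside \eqref{eq:small}. Proposition \ref{prop:div} shows that
this case cannot be deduced from convergence of the factors alone.

The comparison with exact BDDC and the constants come from \cite{TZ}. Related
perturbation arguments appear for inexact BDDC in \cite{LW2} and for an
offline--online Schwarz method in \cite{KMV}. Measuring lognormal Galerkin
errors against a wider Gaussian measure is an idea from \cite{Gi}. Passing from
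a rate of approximation to uniform convergence by an inverse inequality is the
classical method of Bernstein and Nikolskii. A different failure of the
lognormal Galerkin method, nonconvergence of the solution in its natural norm,
was found in \cite{MS}.

Sections 2 and 3 fix the discretization and the deterministic preconditioner,
and Section 4 recalls the stochastic algorithms. Section 5 contains the whole
proof of the main theorem. Section 6, on which that proof does not depend,
treats the second projection.

\section{The stochastic elliptic equation and its discretization}

On a bounded polygon $\Omega\subset\mathbb R^2$, consider
$-\nabla\cdot(e^{a(x,\theta)}\nabla u)=f$ with zero boundary values. Here $a$
is a centered Gaussian field on a probability space $(\Theta,\Sigma,P)$, with
\begin{equation}\label{eq:cov}
E\,a(x)a(x')=\sigma^2\exp(-|x-x'|^2/l).
\end{equation}
We fix a triangulation, with piecewise linear nodal basis $\{\phi_s\}$, and a
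partition of its elements into subdomains $\Omega^{(1)},\dots,\Omega^{(N)}$ of
diameter at most $H$. The local stiffness matrix
\[
A^{(i)}[\kappa]=\int_{\Omega^{(i)}}\kappa(x)B(x)\,dx,\qquad
B_{st}=\nabla\phi_s\cdot\nabla\phi_t,
\]
is a continuous linear function of $\kappa\in L^2(\Omega^{(i)})$, and $B(x)$ is
positive semidefinite. Vectors carry the Euclidean norm $|\cdot|$ and matrices
the spectral norm $\|\cdot\|$.

\section{The deterministic BDDC preconditioner}

We split the nodes of a subdomain in two ways: into interior nodes $I$ and
interface nodes $\Gamma$, and into primal nodes $c$ (the subdomain vertices)
and remaining nodes $r$. Let $\At$ be obtained by assembling a tuple
$\bA=(A^{(1)},\dots,A^{(N)})$ of symmetric matrices at the primal nodes only.
Call $\bA$ \emph{admissible} if $\At$ is positive definite. Admissible tuples
form an open set, which contains every tuple arising from positive
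coefficients. The matrices below are defined and continuous on this set.

The partially assembled Schur complement and its inverse are \cite{LW}
\begin{align}
\St&=\At_{\Gamma\Gamma}-\At_{\Gamma I}A_{II}^{-1}\At_{\Gamma I}^T,
\label{eq:S}\\
\St^{-1}&=\sum_i R_\Delta^{(i)T}(A_{rr}^{(i)})^{-1}R_\Delta^{(i)}
+\Phi S_\Pi^{-1}\Phi^T,\label{eq:Sinv}
\end{align}
where
\begin{align*}
\Phi&=R_\Pi^T-\sum_iR_\Delta^{(i)T}(A_{rr}^{(i)})^{-1}A_{rc}^{(i)}R_\Pi^{(i)},\\
S_\Pi&=\sum_iR_\Pi^{(i)T}\big(A_{cc}^{(i)}
-A_{cr}^{(i)}(A_{rr}^{(i)})^{-1}A_{rc}^{(i)}\big)R_\Pi^{(i)}.
\end{align*}
The matrix $R_\Pi$ extracts the primal values, and $R_\Pi^{(i)}$ restricts them
to $\Omega^{(i)}$. The matrix $R_\Delta^{(i)}$ extracts the other interface
values of $\Omega^{(i)}$ and puts zeros at its interior nodes. All three have
norm at most one, and $R_\Pi R_\Delta^{(i)T}=0$.

Let $\Rt$ inject the continuous interface space $\widehat W_\Gamma$ into the
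partially assembled space $\widetilde W_\Gamma$. Let $\Rt_D$ be a scaled
injection, possibly random, with $\Rt_D^T\Rt=\Id$. The interface operator, the
BDDC preconditioner and the average operator are
\[
S=\Rt^T\St\Rt,\qquad M_0^{-1}=\Rt_D^T\St^{-1}\Rt_D,\qquad E_D=\Rt\Rt_D^T.
\]

\section{The stochastic BDDC algorithms}

\subsection{Global and local KL expansions}

Let $a_{KL}$ be the sum of the first $M_{KL}$ terms of the KL expansion of $a$
on $\Omega$. As in \cite[Section 5]{TZ}, the exact matrices $\bA$, $\St$, $S$
and $M_0$ are from now on those of the coefficient $e^{a_{KL}}$.

Fix a subdomain, whose index we omit where possible. Let $(\lambda_k,a_k)$ be
the eigenpairs of the covariance restricted to it, with orthonormal $a_k$ and
decreasing $\lambda_k>0$. Put $m=M_{KL}^{(i)}$ and
$b(x)=(\sqrt{\lambda_k}\,a_k(x))_{k\le m}$. Mercer's theorem gives
$|b(x)|\le\sigma$. Let $Q$ be the $L^2(\Omega^{(i)})$ projection onto the span
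of $a_1,\dots,a_m$. The offline stage works with the matrix function
\begin{equation}\label{eq:family}
\cA(\xi)=\int_{\Omega^{(i)}}e^{b(x)\cdot\xi}B(x)\,dx,\qquad \xi\in\mathbb R^m.
\end{equation}
The online stage evaluates at a point $\hat\xi(\theta)$. We allow each of the
three choices in \cite[(4.6), (4.9), (4.7)]{TZ}:
\begin{itemize}
\item[(i)] $b\cdot\hat\xi=Qa$;
\item[(ii)] $b\cdot\hat\xi=Qa_{KL}$;
\item[(iii)] $\hat\xi$ is a measurable minimizer of
$\|e^{a_{KL}}-e^{b\cdot\xi}\|_{L^2(\Omega^{(i)})}$. Any measurable choice whose
residual is at most that of (i) will also do.
\end{itemize}
We write $\widehat\bA$ for the tuple of the matrices $\cA(\hat\xi)$.

\subsection{PC surrogates}

Let $\rho$ be the standard normal density on $\mathbb R^m$, and write
$\langle g\rangle=\int g\rho$ and $\|g\|_\rho^2=\langle|g|^2\rangle$. Let
$\cP_d$ be the polynomials of total degree at most $d$, with scalar, vector or
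matrix values. The PC truncation $T_d$ is the orthogonal projection onto
$\cP_d$ in $L^2(\rho)$.

Let $(J,K)$ be $(I,\Gamma)$ or $(r,c)$. The surrogate of a block of $\cA$ is its
truncation. The surrogate of $Y=\cA_{JJ}^{-1}V$, for $V=\Id$ or $V=\cA_{JK}$,
is the stochastic Galerkin solution
\begin{equation}\label{eq:SG}
Y_d\in\cP_d,\qquad T_d(\cA_{JJ}Y_d)=T_dV;
\end{equation}
this is the system \cite[(4.20)]{TZ}. For $Z=\cA_{KJ}\cA_{JJ}^{-1}\cA_{JK}$ we
distinguish three surrogates:
\begin{itemize}
\item[(a)] the product of the surrogates of the three factors;
\item[(b)] the truncation $T_dZ$;
\item[(c)] the second projection $Z_d=T_d(\cA_{KJ}Y_d)$, where $V=\cA_{JK}$ in
\eqref{eq:SG}.
\end{itemize}
Evaluate the surrogates at $\hat\xi$ and insert them into \eqref{eq:S} and
\eqref{eq:Sinv}. This gives $\St_F$ and $\St_P^{-1}$, the latter with coarse
components $\Phi_P$ and $S_{\Pi,P}$. The stochastic operator and preconditioner
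are
\begin{equation}\label{eq:FM}
F=\Rt^T\St_F\Rt,\qquad M^{-1}=\Rt_D^T\St_P^{-1}\Rt_D.
\end{equation}

\section{Analysis of the stochastic BDDC algorithms}

Our only hypothesis is \cite[Assumption 5.8]{TZ}.

\begin{assumption}\label{as:ED}
For all samples and all $w\in\widetilde W_\Gamma$, we have
$(E_Dw)^T\St(E_Dw)\le C_{ED}^2\,w^T\St w$.
\end{assumption}

The first lemma is deterministic. It does not assume symmetry, since the
Galerkin surrogate of a symmetric matrix need not be symmetric. Put
\[
\varepsilon_F=\|\St^{-1}\|\,\|\St-\St_F\|,\qquad
\varepsilon_P=\|\St\|\,\|\St^{-1}-\St_P^{-1}\|.
\]

\begin{lemma}\label{lem:det}
Under Assumption \ref{as:ED}, if $\varepsilon_F,\varepsilon_P<1$, then $M$
exists and, for all $u\in\widehat W_\Gamma$,
\[
0\le(1-\varepsilon_F)(1-\varepsilon_P)\,u^TMu\le u^TFu
\le(1+\varepsilon_F)(1+\varepsilon_P)\,C_{ED}^2\,u^TMu.
\]
\end{lemma}

\begin{proof}
We compare $F$ with $S$, then $S$ with $M_0$, then $M_0$ with $M$. The
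definition of $\varepsilon_F$ gives $|u^T(F-S)u|\le\varepsilon_F\,u^TSu$.

The second comparison is the standard one \cite{MDT}. The vector
$w=\St^{-1}\Rt_DM_0u$ solves $\Rt_D^Tw=u$ and is $\St$-orthogonal to
$\ker\Rt_D^T$. Hence its energy $w^T\St w=u^TM_0u$ is the least among all
solutions. Since $\Rt u=E_Dw$ is another solution,
\[
u^TM_0u\le u^TSu\le C_{ED}^2\,u^TM_0u.
\]

Finally, $U=\St^{-1/2}\Rt_DM_0^{1/2}$ has orthonormal columns. Therefore
\[
X=M_0^{1/2}M^{-1}M_0^{1/2}=U^T\St^{1/2}\St_P^{-1}\St^{1/2}U
\]
satisfies $\|X-\Id\|\le\varepsilon_P$ and is invertible. For a unit vector $v$,
put $z=X^{-1}v$ and $t=v^Tz$. From $|v-z|^2\le\varepsilon_P^2|z|^2$ and
$t^2\le|z|^2$ we get $1-2t+(1-\varepsilon_P^2)t^2\le0$, that is,
$(1+\varepsilon_P)^{-1}\le t\le(1-\varepsilon_P)^{-1}$. Thus
\[
(1-\varepsilon_P)\,u^TMu\le u^TM_0u\le(1+\varepsilon_P)\,u^TMu.
\]
The three comparisons together prove the lemma.
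\end{proof}

\begin{lemma}\label{lem:pc}
Fix $m$. As $d\to\infty$, every surrogate, with $Z$ in form (a) or (b),
converges to the matrix function it replaces, uniformly on compact subsets of
$\mathbb R^m$.
\end{lemma}

\begin{proof}
Call a smooth function \emph{tame} if it and each of its derivatives grow at
most exponentially. Sums and products of tame functions are tame. Since
$|b|\le\sigma$, the function $\cA$ is tame and
$\cA_{JJ}(\xi)\succeq e^{-\sigma|\xi|}\cA_{JJ}(0)\succ0$. The rule
$\partial(X^{-1})=-X^{-1}(\partial X)X^{-1}$ then shows that $\cA_{JJ}^{-1}$ is
tame. So each column $f_d$ of a truncation or of a Galerkin solution is the
best approximation from $\cP_d$ to a tame function $f$ in the norm
$\|g\|_W^2=\langle g^TWg\rangle$, with $W=\Id$ or $W=\cA_{JJ}$ respectively.

Fix $s>1$ and let $\nu$ be the Gaussian measure $N(0,s^2\Id)$. Its density
dominates $\|W\|\rho$ up to a constant. Its Hermite polynomials of degree $n$
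are eigenfunctions, with eigenvalue $n$, of $L=-s^2\Delta+\xi\cdot\nabla$. The
operator $L$ preserves tame functions and is symmetric on them in $L^2(\nu)$.
By Parseval's identity, for every $k$,
\begin{equation}\label{eq:rate}
\|f-f_d\|_W\le C\dist_{L^2(\nu)}(f,\cP_d)\le Cd^{-k}\|L^kf\|_{L^2(\nu)}.
\end{equation}

On a cube $\Lambda$, the matrix $W\rho$ is uniformly positive definite. Expand
$p\in\cP_d$ in the orthonormal tensor Legendre polynomials of $\Lambda$. There
are $O(d^m)$ of them, each of size $O(d^{m/2})$, so Cauchy--Schwarz gives
\begin{equation}\label{eq:inv}
\max_\Lambda|p|\le Cd^m\|p\|_{L^2(\Lambda)}\le C'd^m\|p\|_W.
\end{equation}
With $k=m+2$ we obtain $\max_\Lambda|f_{d+1}-f_d|=O(d^{-2})$. Hence $f_d$
converges uniformly on $\Lambda$, and the limit is $f$ by \eqref{eq:rate}.
Form (a) converges because its factors do.
\end{proof}

\begin{lemma}\label{lem:kl}
Let $\bA_\infty$ be the tuple of the coefficient $e^a$. As $M_{KL}$ and all
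$M_{KL}^{(i)}$ tend to infinity, both $\bA$ and $\widehat\bA$ converge to
$\bA_\infty$ in probability.
\end{lemma}

\begin{proof}
Let $g$ be $a_{KL}$, $Qa$ or $Qa_{KL}$. Then $g\to a$ in
$L^2(\Theta\times\Omega^{(i)})$, because KL expansions converge in this space
and $Q$ is a contraction. Moreover $g(x)$ has variance at most $\sigma^2$. For
$a_{KL}$ and $Qa$ this is Mercer's theorem. For $Qa_{KL}$ it follows because
$Qa_{KL}$ and $Q(a-a_{KL})$ are independent and sum to $Qa$.

Now $|e^g-e^a|\le|g-a|(e^g+e^a)$, and $g-a$ is centered Gaussian. So at each
$x$,
\[
E|e^g-e^a|^2\le\big(E|g-a|^4\big)^{1/2}\big(E(e^g+e^a)^4\big)^{1/2}
\le4\sqrt3\,e^{4\sigma^2}E|g-a|^2.
\]
Thus $e^g\to e^a$ in $L^2(\Theta\times\Omega^{(i)})$. For choice (iii), the
residual is at most $\|e^{a_{KL}}-e^{Qa}\|_{L^2(\Omega^{(i)})}$, so
$e^{b\cdot\hat\xi}\to e^a$ in that case too. Apply the continuous linear maps
$A^{(i)}[\cdot]$.
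\end{proof}

We next recall the constants of \cite{TZ}. Write $\err(X)$ for the norm of the
difference between an exact matrix $X$ and its surrogate. For form (a), with
the subscript $F$ marking surrogates,
\begin{align*}
\gamma_{FS}=\|\St^{-1}\|\Big(&\err(\At_{\Gamma\Gamma})
+\err(\At_{\Gamma I})\|A_{II}^{-1}\At_{\Gamma I}^T\|\\
&+\|\At_{\Gamma I,F}\|\big(\err(A_{II}^{-1})\|\At_{\Gamma I}\|
+\|A_{II,F}^{-1}\|\err(\At_{\Gamma I})\big)\Big).
\end{align*}
Forms (b) and (c) have no separate factors, and for them we set
$\gamma_{FS}=\varepsilon_F$. In all cases,
\[
\gamma_{PS}=C_0\|\St\|\Big(\gamma_1+\|S_\Pi^{-1}\|\|\Phi_P\|\gamma_2
+\|\Phi_P\|^2\|S_\Pi^{-1}\|\|S_{\Pi,P}^{-1}\|\gamma_3\Big),
\]
where $\gamma_1$, $\gamma_2$ and $\gamma_3$ are the sums over the subdomains of
\[
\err(A_{rr}^{-1}),\qquad \err(A_{rr}^{-1}A_{rc}),\qquad
\err(A_{cc})+\err(A_{cr}A_{rr}^{-1}A_{rc}),
\]
respectively. The constant $C_0$ is unspecified in \cite{TZ}; any $C_0\ge3$
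works. We set $\gamma_{PS}=\infty$ if $S_{\Pi,P}$ is singular. Finally,
\[
C_{PF}=\frac1{(1-\gamma_{PS})(1-\gamma_{FS})},\qquad
C_{ED,F}^2=\frac{1+\gamma_{FS}}{1-\gamma_{FS}}\,C_{ED}^2.
\]

\begin{theorem}\label{thm:main}
Fix the mesh, the subdomains and any $\sigma,l>0$, and let Assumption
\ref{as:ED} hold. Choose $\hat\xi$ by (i), (ii) or (iii), and use form (a) or
(b). For $0<\delta<1$, let $\mathcal G$ be the event that
$\gamma_{FS},\gamma_{PS}<\delta$, that $M$ exists, and that
\begin{equation}\label{eq:main}
\frac1{C_{PF}}\,u^TMu\le u^TFu\le C_{ED,F}^2\,C_{PF}\,u^TMu
\qquad\text{for all }u\in\widehat W_\Gamma.
\end{equation}
Then
\[
\lim_{M_{KL},\,M_{KL}^{(i)}\to\infty}\ \liminf_{d\to\infty}P(\mathcal G)=1.
\]
\end{theorem}

\begin{proof}
Let $\eta_d=\max(\gamma_{FS},\gamma_{PS},\gamma_2)$, and suppose first that
$\eta_d<\delta$. Replacing one factor at a time in \eqref{eq:S} and
\eqref{eq:Sinv} gives $\varepsilon_F\le\gamma_{FS}$ and
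\[
\|\St^{-1}-\St_P^{-1}\|\le\gamma_1
+\|S_\Pi^{-1}\|(\|\Phi\|+\|\Phi_P\|)\gamma_2
+\|\Phi_P\|^2\|S_\Pi^{-1}\|\|S_{\Pi,P}^{-1}\|\gamma_3.
\]
Since $R_\Pi\Phi_P=\Id$, we have $\|\Phi_P\|\ge1$, so
$\|\Phi\|\le\|\Phi_P\|+\gamma_2\le2\|\Phi_P\|$. Thus
$\varepsilon_P\le\gamma_{PS}$, and Lemma \ref{lem:det} gives \eqref{eq:main}.
This shows that $\{\eta_d<\delta\}\subset\mathcal G$.

Now fix the KL orders and a sample, and let $d\to\infty$. By Lemma
\ref{lem:pc}, each surrogate tends to the corresponding exact matrix of the
admissible tuple $\widehat\bA$. Hence $\eta_d\to\eta(\bA,\widehat\bA)$, where
$\eta$ is defined by substituting these matrices for the surrogates. By Fatou's
lemma,
\[
\liminf_{d\to\infty}P(\mathcal G)\ge P\big(\eta(\bA,\widehat\bA)<\delta\big).
\]
The function $\eta$ does not depend on the KL orders, is continuous on pairs of
admissible tuples, and vanishes on the diagonal. By Lemma \ref{lem:kl} and the
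continuous mapping theorem,
$\eta(\bA,\widehat\bA)\to\eta(\bA_\infty,\bA_\infty)=0$ in probability.
\end{proof}

\begin{remark}
For form (a) this is \cite[Theorem 5.11]{TZ}, with the extra constant in the
upper bound equal to one and with a single event for all $u$. There, as here,
the inner limit expresses a lower bound for all large $d$.

For conjugate gradients one may replace $\St_F$ and $\St_P^{-1}$ by their
symmetric parts, which does not increase $\varepsilon_F$ or $\varepsilon_P$. On
$\{\eta_d<\delta\}$, Lemma \ref{lem:det} then shows that $F$ and $M$ are
positive definite and that the spectral condition number of $M^{-1}F$ is at
most $C_{ED}^2(1+\delta)^2/(1-\delta)^2$.
\end{remark}

\section{Analysis of the second projection}

In form (c), the Galerkin error is multiplied by the unbounded function
$\cA_{KJ}$ before it is projected, so the rate \eqref{eq:rate} is not enough.
In this section $\lesssim$ means inequality up to a constant and a fixed power
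of $d$, for large $d$.

For $q\in\cP_d$, the Hermite expansion gives
$\|\nabla q\|_\rho\le\sqrt d\,\|q\|_\rho$. Taylor's formula and a change of
variables then give, for complex $z$ and real $v$,
\begin{equation}\label{eq:shift}
\|q(\cdot+z)\|_\rho\le e^{|z|\sqrt d}\|q\|_\rho,\qquad
\langle e^{v\cdot\xi}|q|^2\rangle=e^{|v|^2/2}\|q(\cdot+v)\|_\rho^2.
\end{equation}
We weigh this growth against the decay of the Hermite coefficients of a
function analytic in a strip. That decay goes back to Hille \cite{Hi}, and we
prove the version we need.

\begin{prop}\label{prop:conv}
Suppose that
\begin{equation}\label{eq:small}
\sigma\omega<\pi,\qquad\text{where }\ \omega^2=2\sigma^2(1-e^{-H^2/l}).
\end{equation}
Then Lemma \ref{lem:pc} holds for form (c). So does Theorem \ref{thm:main},
under its remaining hypotheses.
\end{prop}

Condition \eqref{eq:small} holds for any $\sigma$ if the subdomains are small
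enough, and for any subdomains if $\sigma^2\le\pi/\sqrt2$. The experiments in
\cite{TZ} have $\sigma^2\le1$.

\begin{proof}
Choose $\tau<\pi/\omega$ and $s>1$ with $\tau/s>\sigma$. By Mercer's theorem,
$|b(x)-b(x')|\le\omega$. For $|y|\le\tau$, the phases $b(x)\cdot y$ therefore
lie in an interval of length $\omega\tau<\pi$, and
\[
|v^*\cA_{JJ}(\xi+\ii y)v|\ge\cos(\omega\tau/2)\,v^*\cA_{JJ}(\xi)v
\]
for all complex $v$. So each column $f$ of $\cA_{JJ}^{-1}\cA_{JK}$ is
holomorphic near this tube, where $|f(\xi+\ii y)|\le Ce^{2\sigma|\xi|}$.

Let $\nu=N(0,s^2\Id)$. For a multi-index $\beta$ of order $k$, Cauchy's
estimate on the polydisc of radii $\tau\sqrt{\beta_j/k}$ gives
$\|\partial^\beta f\|_{L^2(\nu)}^2\le C\beta!^2\tau^{-2k}k^k/\beta^\beta$. In
the middle expression below, a squared Hermite coefficient of $f$ of degree $n$
has weight $n(n-1)\cdots(n-k+1)$. Hence, for $1\le k<d$, Stirling's formula
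yields
\[
(d-k)^k\dist_{L^2(\nu)}(f,\cP_d)^2
\le s^{2k}\sum_{|\beta|=k}\frac{k!}{\beta!}\|\partial^\beta f\|_{L^2(\nu)}^2
\lesssim\Big(\frac{sk}{e\tau}\Big)^{2k}.
\]
Take $k=\lfloor\tau\sqrt d/s\rfloor$, so that $(d/(d-k))^k$ is bounded. By the
first inequality of \eqref{eq:rate}, the Galerkin solution satisfies
$\|f-f_d\|_{\cA_{JJ}}\lesssim e^{-\tau\sqrt d/s}$.

For $q\in\cP_d$, Cauchy--Schwarz for the semidefinite form $\cA$ and
\eqref{eq:shift} give
\[
|\langle q^T\cA_{KJ}(f-f_d)\rangle|
\le\langle q^T\cA_{KK}q\rangle^{1/2}\|f-f_d\|_{\cA_{JJ}}
\lesssim e^{(\sigma-\tau/s)\sqrt d}\|q\|_\rho.
\]
Thus the polynomial $T_dZ-Z_d$ tends to zero in $L^2(\rho)$ faster than any
power of $d$. By \eqref{eq:inv} it tends to zero uniformly on cubes, and
$T_dZ\to Z$ by Lemma \ref{lem:pc}. The proof of Theorem \ref{thm:main} now
applies as it does for form (b).
\end{proof}

For general families of the type \eqref{eq:family}, some restriction is
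necessary. The next example has this type, with $b=\pm t$ and
$B=\frac12(1,\pm1)^T(1,\pm1)$ on two sets of unit measure. It is not generated
by the covariance \eqref{eq:cov}, so it leaves open whether \eqref{eq:small}
can be dropped for that particular covariance.

\begin{prop}\label{prop:div}
Let $m=1$, $\cA_{JJ}=\cA_{KK}=\cosh t\xi$ and $\cA_{JK}=\sinh t\xi$, with
$t>\pi/2$. For standard normal $\xi$, the surrogate $Z_d$ of form (c) does not
converge to $Z$ in probability.
\end{prop}

\begin{proof}
Let $4$ divide $d$ and put $n=d+1$. Let $\psi_k$ and $p_k$ be the orthonormal
polynomials, with positive leading coefficients, of $\rho$ and of
$d\mu=\cosh(t\xi)\rho\,d\xi$. Then $Y_d$ is the $L^2(\mu)$ projection onto
$\cP_d$ of
\[
Y=\tanh t\xi=\frac2t\sum_{j\ge0}u_{y_j},\qquad
u_y=\frac{\xi}{\xi^2+y^2},\qquad y_j=\Big(j+\frac12\Big)\frac\pi t.
\]
We show that the even polynomial $U_d=T_dZ-Z_d$ is large on a set whose measure
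stays bounded below.

\emph{A sum with positive weights.} If $q$ is an even polynomial, then
$(q-q(\ii y))u_y$ is a polynomial of smaller degree. For even $q\in\cP_d$ it
follows that
\begin{equation}\label{eq:sum}
\langle qU_d\rangle=(qY,Y-Y_d)_\mu=\sum_jw_j\,q(\ii y_j),\qquad
w_j=\frac2t(u_{y_j},Y-Y_d)_\mu.
\end{equation}
The same observation with $q=p_k/\xi$, for odd $k$, gives
\[
c_k(y):=(u_y,p_k)_\mu=\frac{\ii y}{p_k(\ii y)}\int\frac{p_k^2}{\xi^2+y^2}\,d\mu.
\]
This has constant sign for $y>0$, since the zeros of $p_k$ are real. Therefore
\[
w_j=\frac4{t^2}\sum_{k>d,\ k\text{ odd}}\ \sum_{j'\ge0}c_k(y_j)c_k(y_{j'})
\ge\frac4{t^2}\,c_n(y_j)c_n(y_0)>0.
\]

\emph{One large weight.} Choose $j$ with $n\le y_j\le n+2$. The measure $\mu$
is a multiple of $N(t,1)+N(-t,1)$. The Hermite recurrence thus gives
$\|\xi q\|_\mu\le r_n\|q\|_\mu$ on $\cP_n$, with $r_n=2\sqrt{n+1}+t$. So the
zeros of $p_n$ lie in $[-r_n,r_n]$, and Jensen's inequality gives
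$|c_n(y)|\ge y/((r_n^2+y^2)|p_n(\ii y)|)$. Since $\|p_n\|_\rho\le1$ and
$|\psi_k(0)|\le1$, \eqref{eq:shift} gives
$|p_n(\ii y_0)|\lesssim e^{y_0\sqrt n}$.

To bound $p_n(\ii y_j)$, consider the Bargmann transform
$G(z)=\langle p_n(z+\cdot)\rangle$, which has the same leading coefficient
$\ell_n$ as $p_n$. We have $\langle\psi_k(z+\cdot)\rangle=z^k/\sqrt{k!}$ and
$\|p_n(\cdot\pm t)\|_\rho\le\sqrt2$. Hence
\[
|G(z)|\le\sqrt2\,\min_\pm e^{|z\mp t|^2/2}
\le Ce^{|z|^2/2-t|\operatorname{Re}z|}.
\]
The mean of $\log|G|$ on $|z|=\sqrt n$ is at least $\log(\ell_nn^{n/2})$, so
$\ell_n\lesssim e^{-2t\sqrt n/\pi}/\sqrt{n!}$. Also
$|p_n(\ii y_j)|\le\ell_n(y_j^2+r_n^2)^{n/2}\le C\ell_ny_j^n$ and
$y_j^n/\sqrt{n!}\le|\psi_n(\ii y_j)|$. Altogether,
\begin{equation}\label{eq:big}
w_j\,|\psi_n(\ii y_j)|\gtrsim e^{(2t/\pi-y_0)\sqrt n},\qquad
\text{where }\ \frac{2t}\pi>1>y_0.
\end{equation}

\emph{Point values.} Let $q_x$ be the even part of the reproducing kernel of
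$\cP_d\subset L^2(\rho)$ at $x$, so that $U_d(x)=\langle q_xU_d\rangle$. The
Christoffel--Darboux formula gives
\[
q_x(\ii y)=\sqrt n\;
\frac{y\,|\psi_n(\ii y)|\,\psi_d(x)+x\,|\psi_d(\ii y)|\,\psi_n(x)}{x^2+y^2}.
\]
By \cite[Section 8.22]{Sz}, uniformly for $x\in[0,1]$,
\[
k^{1/4}\psi_k(x)=(2/\pi)^{1/4}e^{x^2/4}\cos(\sqrt k\,x-k\pi/2)+o(1).
\]
The set of $x\in[0,1]$ where both $\cos(\sqrt d\,x)$ and $\sin(\sqrt d\,x)$ are
at least $1/2$ has length tending to $1/12$. On it, for large $d$, both
$\psi_d(x)$ and $\psi_n(x)$ exceed a positive multiple of $d^{-1/4}$. All terms
of \eqref{eq:sum} with $q=q_x$ are then positive, and \eqref{eq:big} shows that
$U_d\to\infty$ uniformly on these sets. Since $T_dZ\to Z$ uniformly on $[0,1]$,
the claim follows.
\end{proof}

\end{document}
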